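\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\Cs}{\textup{C}^{\textup{st}}}
\newcommand{\Cm}{\textup{C}^{\textup{mo}}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Multishot Network Decoding and\\ the Arithmetic of the Alphabet}
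\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-source multicast networks whose nodes may code across rounds and whose restricted adversaries may move between rounds. We show that the multishot capacity can depend on the alphabet size $q$ in an almost arbitrary way. For every first-order spectrum $\Sigma$, such as the primes or the orders of projective planes, we construct one network whose capacity meets a Hamming-type cut-set bound exactly when $q\in\Sigma$. This network has two adversaries, each corrupting at most one edge per round. With one such adversary, the same holds for all $q$ up to any prescribed limit. The proof shows that codes approaching the bound must act round by round on certain edges, however much memory the nodes have.
\end{abstract}

\section{Introduction}

In network coding, intermediate nodes combine the packets they receive~\cite{acly}, and suitable codes protect the transmission against adversarial errors~\cite{yeungcai}. Ravagnani and Kschischang~\cite{rk} developed a framework in which one or more adversaries are confined to given sets of edges. In this setting the intermediate nodes may have to decode, and one-shot capacities are known for several families of networks~\cite{curious,bkr,kurz,hkkr}.

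Cotardo, Matthews, Ravagnani and Shapiro~\cite{cmrs,cmrs2} asked what is gained by using such a network many times. They distinguish a \textit{static} adversary, who keeps the same edges, from a \textit{mobile} one, who may choose new edges in each round. For $n$ uses of the Diamond Network over $q$ symbols they obtain $\log_q(q^n-1)/n$ in the first case and, with one network code per round, $\log_q(q-1)$ in the second. They propose to treat arbitrary networks by multishot cut-set bounds.

There is a good reason to expect such capacities to be simple functions of $q$. The one-shot solvability of an error-free network is sensitive to the arithmetic of $q$~\cite{dfz04,dfz06}. Coding across rounds removes this sensitivity: the capacity of an error-free network does not depend on the alphabet~\cite{cannons}.

In this paper, we show that mobile adversaries bring the arithmetic back, even with unlimited node memory and unboundedly many rounds. Each of our networks has one source and several terminals. For an integer $K$ determined by the network, its static capacity is $K-1$ and its mobile capacity is at most
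\begin{equation}\label{eq:bound}
K-\log_q(2q-1).
\end{equation}
Let $\Sigma$ be any set of integers recognizable nondeterministically in time polynomial in $q$. We construct one network that attains~\eqref{eq:bound} exactly for the sizes $q\ge 2$ in $\Sigma$. It has two adversaries of power one, and one of them is confined to two edges. For example, there is such a network that attains~\eqref{eq:bound} if and only if a projective plane of order $q$ exists. With a single adversary, as in~\cite{cmrs}, we obtain the same conclusion for all $q\le Q$, where $Q$ is arbitrary and the network depends on $Q$. The main tool is a converse for nodes with memory, which turns a sequence of long codes approaching~\eqref{eq:bound} into an exact one-shot object.

The closest earlier results are the reduction of Huang, Ho, Langberg and Kliewer~\cite{hhlk} from multiple-unicast coding to network error correction, and Li's undecidability theorem for network solvability~\cite{li}. Both concern exactly achieved rates, and the former reduction fails for asymptotic rates~\cite{hlk}. Our results concern the capacity itself. We use feedback across a cut as in~\cite{kim}, and we adapt gadgets from~\cite{matus,dz,dfz06,lifixed}, as indicated where they appear.

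The paper is structured as follows. Section~\ref{sec:net} gives the model and the networks. Section~\ref{sec:I} computes their static capacity. Section~\ref{sec:II} determines when their mobile capacity equals~\eqref{eq:bound}. Section~\ref{sec:spectra} realizes the sets $\Sigma$ and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:future} lists open questions.

\section{Network Decoding}\label{sec:net}

This section fixes the model and introduces the networks we study.

The \textbf{alphabet} $\mA$ has $q\ge2$ elements, and $q$ need not be a prime power. Logarithms and entropies are in base $q$ unless stated otherwise. We put $b=2q-1$ and $\nu=\log b$, so that $1<\nu<2$.

A \textbf{network} is a finite directed acyclic multigraph with one source $S$ and a nonempty set of terminals. Each edge carries one symbol per round, hence a \textbf{block} in $\mA^n$ over $n$ rounds. An \textbf{adversary} knows everything that is sent and controls a set of \textbf{vulnerable} edges. As in~\cite{rk}, there may be several cooperating adversaries on disjoint sets. All our adversaries have power one, and they may leave symbols unchanged. We consider the two scenarios of~\cite{cmrs}.
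\begin{enumerate}[label=A.\arabic*]
\item\label{A1} Each adversary picks one of its edges and may alter it in every round.
\item\label{A2} In each round, each adversary picks one of its edges and may alter the symbol of that round.
\end{enumerate}

\begin{definition}
An \textbf{$n$-shot code} consists of a set $C$ of assignments of blocks to the edges leaving $S$ and, for each intermediate node, a function from its incoming blocks to its outgoing blocks. It is \textbf{unambiguous} if no terminal can receive the same input from two distinct codewords under any attacks. The \textbf{multishot capacity} is the supremum of $\log|C|/n$ over all $n$ and all unambiguous $n$-shot codes. We denote it by $\Cs(\mN,q)$ in Scenario~\ref{A1} and by $\Cm(\mN,q)$ in Scenario~\ref{A2}.
\end{definition}

Nodes may thus process all rounds jointly. Since codes can be repeated, the supremum is approached with arbitrarily large $n$.

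A \textbf{line} in $\mA^k$ is obtained by fixing all coordinates but one. Functions $F,G$ on $\mA^k$ are \textbf{separated}, written $F\perp G$, if changing one coordinate never changes both of them. Equivalently, on every line at least one of them is constant. A map is \textbf{balanced} if all points of its codomain have equally many preimages.

\begin{definition}
A \textbf{test circuit} $\mG$ is a finite directed acyclic graph with a nonempty set of pairs of vertices, called \textbf{tests}. The vertices $1,\dots,k$ without parents are its \textbf{inputs}. We require that every vertex lies in a test, and that the two members of each test are reached from the inputs by vertex-disjoint paths, possibly of length zero.

A \textbf{solution of order $q$} is a family of maps $x_v:\mA^k\to\mA$ such that:
\begin{enumerate}
\item $x_i$ is the $i$-th coordinate for each input $i$;
\item every other $x_v$ is a function of the maps of the parents of $v$;
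\item for each test $\{u,v\}$, the map $(x_u,x_v):\mA^k\to\mA^2$ is balanced and $x_u\perp x_v$.
\end{enumerate}
\end{definition}

Note that testing $v$ against an input $i$ forces $x_v$ to ignore the $i$-th coordinate.

\begin{example}\label{ex:euler}
Take inputs $1,2,3$ and two vertices $u,v$ with parents $1,2$, each tested against $3$. Add three vertices with parent sets $\{2,u\}$, $\{2,v\}$, $\{u,v\}$, each tested against $2$. Add two vertices with parent sets $\{1,u\}$, $\{1,v\}$, each tested against $1$. A solution amounts to a pair $x_u,x_v$ of orthogonal Latin squares. It therefore exists exactly when $q\notin\{2,6\}$; see~\cite{bsp}.
\end{example}

A \textbf{checkpoint of width $r$} is the subnetwork in Figure~\ref{fig}. Two vulnerable edges, the \textbf{wires}, are the only edges entering a node $W$. This node has two edges to an \textbf{observer} $O$ and two edges to an \textbf{exit} $T$. The observer may have further inputs, and it has $r$ edges to the exit.

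\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
 nn/.style={circle,draw,fill=gray!25,inner sep=0pt,minimum size=1.9em}]
\node[nn] (W) at (0,0) {$W$};
\node[nn] (O) at (1.6,1.1) {$O$};
\node[nn,fill=white] (T) at (3.2,0) {$T$};
\draw[->,dashed] (-1.5,0.4) -- (W);
\draw[->,dashed] (-1.5,-0.4) -- (W);
\draw[->] (0,1.1) -- (O);
\draw[->] (W) -- node[fill=white,inner sep=1pt]{\small $2$} (O);
\draw[->] (W) -- node[fill=white,inner sep=1pt]{\small $2$} (T);
\draw[->] (O) -- node[fill=white,inner sep=1pt]{\small $r$} (T);
\end{tikzpicture}
\caption{A checkpoint. Labels count parallel edges, and dashed edges are vulnerable.}\label{fig}
\end{figure}

\begin{definition}
A network \textbf{contains $\mG$ with parameter $K$} if it has the following parts.
\begin{enumerate}
\item For each vertex $v$ there is a node $V_v$ with exactly one incoming edge.
\item For an input $i$, this edge $e_i$ is vulnerable and cannot be reached from any node $V_v$. For any other $v$, it comes from a node that has one incoming edge from $V_u$ for each parent $u$ of $v$, and no others.
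\item For each test $\{u,v\}$ there is a checkpoint of width $K-2$ whose wires start at $V_u$ and $V_v$. Its exit is a terminal with no further incoming edges.
\end{enumerate}
The edges $e_i$ and these wires belong to the same adversary.
\end{definition}

We now attach two kinds of networks to $\mG$. In both, a node $D$ has $K$ edges to the observer of every test and receives one edge from $V_i$ for every input $i$. Edges not declared vulnerable are reliable.

\begin{definition}
The network $\mN(\mG)$ contains $\mG$ with $K=k+4$. For each input $i$ it has an edge $S\to A_i$, the edge $e_i:A_i\to V_i$, and two vulnerable edges $A_i\to D$. The first adversary controls all vulnerable edges mentioned so far. There is one more checkpoint, the \textbf{entrance}. It has width $2$, its wires start at $S$, its observer receives $K$ edges from $S$, and its exit is $D$. The second adversary controls the two wires of the entrance.
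\end{definition}

\begin{definition}
For $h\ge1$, the network $\mN_h(\mG)$ contains $h$ disjoint copies of $\mG$ with $K=hk+2$. All $hk$ edges $e_i$ start at $S$. A node $O_0$ receives $K$ edges from $S$ and one edge from the head of each $e_i$. It has $r_h=\lceil\log_2(hk)\rceil+2$ edges to $D$. There is a single adversary.
\end{definition}

\section{Multishot Regime I}\label{sec:I}

In this section we show that, in Scenario~\ref{A1}, the capacity of our networks does not depend on the alphabet or on the solvability of $\mG$.

\begin{proposition}\label{prop:static}
If $\mN$ is $\mN(\mG)$ or $\mN_h(\mG)$, then $\Cs(\mN,q)=K-1$ for all $q\ge2$.
\end{proposition}
\begin{proof}
Put an indeterminate coefficient on each arc of $\mG$, so that each vertex becomes a linear form in the inputs. The disjoint paths show that, for each test, some $2\times2$ minor of its two forms is a nonzero integer polynomial. Choose integer coefficients at which none of these minors vanishes. For large $n$, they remain nonzero modulo a prime $P$ with $q^n/2\le P\le q^n$. View $\F_P$ as a subset of $\mA^n$, and read every other block as $0$.

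Let $m$ be the number of vulnerable edges. A message consists of $K-2$ elements of $\F_P$ and an index $f$ with $\lfloor P/m\rfloor$ values. The field elements are sent on the edges $e_i$ and, in $\mN(\mG)$, on the entrance wires. The circuit nodes compute the linear forms.

The entrance observer, or $O_0$, is told the message. It sends $f$ and the error it sees, which takes at most $mP\lfloor P/m\rfloor\le P^2$ values. In $\mN(\mG)$, each $A_i$ repeats its block three times and $D$ takes a majority. In both networks $D$ learns the message, and it passes the message to the observers of the tests.

At a test, the error on the pair of wires lies in a fixed union of $m$ subspaces of dimension at most one. The observer sends this error, together with the position of the message among the $P^{K-4}\lfloor P/m\rfloor$ messages that have the same error-free pair. This takes at most $P^{K-2}$ values, and it lets the terminal decode. The rate tends to $K-1$.

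Conversely, the input of a terminal is determined by $K$ blocks, namely those on the wires and those sent by the observer. By attacking one wire, the adversary obtains at least $q^n$ such tuples from each codeword. Hence $|C|q^n\le q^{Kn}$.
\end{proof}

\section{Multishot Regime II}\label{sec:II}

We now turn to Scenario~\ref{A2}. Our goal is to show that
\begin{equation*}
\Cm(\mN(\mG),q)=K-\nu
\end{equation*}
holds exactly when $\mG$ has a solution of order $q$. Identify $\mA$ with $\Z_q$, and let $\mB\subseteq\Z_q^2$ be the set of the $b$ vectors of Hamming weight at most one.

\subsection{The Bound and a Scheme}

\begin{proposition}\label{prop:ach}
If $\mN$ is $\mN(\mG)$ or $\mN_h(\mG)$, then $\Cm(\mN,q)\le K-\nu$. Equality holds if $\mG$ has a solution of order $q$.
\end{proposition}
\begin{proof}
A mobile adversary can add any element of $\mB^n$ to the wires of a test. Counting as above gives $|C|b^n\le q^{Kn}$. This is the Hamming bound for that cut, in the sense of~\cite{yeungcai,rk}.

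Given a solution, let the circuit nodes apply it in every round. A message consists of $K-2$ blocks, placed as in Proposition~\ref{prop:static}, and an index $f$ with $\lfloor q^{2n}/b^n\rfloor\le q^n$ values. The entrance observer sends $f$ and the error it sees, which fits on two edges. The node $O_0$ sees one of at most $(hkq)^n$ errors, so $r_h$ edges suffice for it. Again $D$ learns the message, using a majority in each round in the case of $\mN(\mG)$.

Consider a test $\{u,v\}$. In each round the error on its wires lies in $\mB$. This is clear if a wire is attacked, and it follows from $x_u\perp x_v$ if an edge $e_i$ is attacked. Since $(x_u,x_v)$ is balanced, at most $q^{(K-2)n}/b^n$ messages share an error-free pair of blocks. The observer can therefore send both the error and the position of the message among these. The rate tends to $K-\nu$.
\end{proof}

\begin{remark}
For $n=1$ and $q\ge4$ this scheme has rate above $K-2$, the value that the Singleton Cut-Set Bound, in the form recalled in~\cite{cmrs}, assigns to the cut of a test. That bound does not hold for such cuts, because the observer sees the corrupted wires before it fills the other edges of the cut. This effect of feedback is known from~\cite{kim}.
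\end{remark}

\subsection{Optimal Codes Act Round by Round}

Fix $\mG$ and $q$. Given an unambiguous $n$-shot code for a network containing $\mG$, let $M$ be uniform on $C$. Let $a=(a^1,\dots,a^k)$ be the blocks that $M$ produces on $e_1,\dots,e_k$ when there is no attack. Subscripts denote rounds or sets of rounds, so that $a_j\in\mA^k$. If $\xi$ is a part of $a$, then $a\setminus\xi$ denotes the rest of $a$.

A sequence of such codes, with $n\to\infty$, is \textbf{tight} if for some $\varepsilon\to0$ we have
\begin{equation}\label{eq:tight}
\log|C|\ge(K-\nu-\varepsilon)n,\qquad H(a)\ge(k-\varepsilon)n.
\end{equation}
The network and $K$ may vary along the sequence. We fix a tight sequence for the rest of this subsection.

Fix a test. The pair of blocks sent into its wires is a function $Y(\cdot)$ of the blocks delivered by $e_1,\dots,e_k$. Write $Y=Y(a)$, and let $\tY$ be the pair that the wires deliver under a randomized attack. Together with the $K-2$ blocks of the observer, $\tY$ determines $M$. Hence every attack satisfies
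\begin{equation}\label{eq:info}
H(\tY)-H(\tY\mid M)\ge(2-\nu-\varepsilon)n.
\end{equation}
In particular, $H(\tY\mid M)\le(\nu+\varepsilon)n$.

Let $N_1,N_2,\dots$ be independent and uniform on $\mB$. The following lemma tensorizes in the manner of~\cite{wz}.

\begin{lemma}\label{lem:noise}
There is $c=c(q)>0$ such that, for all $m$ and all random $Z\in(\mA^2)^m$ independent of $N=(N_1,\dots,N_m)$, we have $H(Z+N)\ge\nu m+cH(Z)$.
\end{lemma}
\begin{proof}
Let $m=1$, and observe $Z$ through $b$ independent noises. With probability $p=b!/b^b$, independently of $Z$, the observations are distinct. They then form the set $Z+\mB$, which determines $Z$. The observations are conditionally independent given $Z$, so $b\,I(Z;Z+N)\ge pH(Z)$. This is the claim with $c=p/b$. For general $m$, use
\[H(Z+N)\ge\sum\nolimits_j H(Z_j+N_j\mid Z_1,\dots,Z_{j-1}).\qedhere\]
\end{proof}

For a set $R$ of rounds, an input $i$ and $0<\theta<e^{-2}$, we define the \textbf{$(R,i,\theta)$-attack}. Put each round outside $R$ into a set $J$ with probability $\theta$, independently of the other rounds and of $M$. Given $M$ and $J$, draw $a'$ from the law of $a$ conditioned on the actual value of $a\setminus a^i_J$. In the rounds of $J$, alter $e_i$ so that $a'$ is delivered. In every other round $j$, add the independent noise $N_j$ to the wires. We write $Y'=Y(a')$.

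The indicators $\one[j\in J]$ are independent, and $H(\tY\mid M,J)\ge\nu(1-\theta)n$. Therefore
\begin{equation}\label{eq:hidden}
\begin{split}
\sum_{j\notin R}I(\one[j\in J];M,\tY)&\le I(J;\tY\mid M)\\
&\le(\nu\theta+\varepsilon)n.
\end{split}
\end{equation}
Each indicator has entropy of order $\theta\log(1/\theta)$, so for small $\theta$ the set $J$ must stay almost hidden. This drives the next two proofs.

\begin{lemma}\label{lem:local}
We have $H(Y_R\mid a_R)=o(n)$, uniformly in $R$.
\end{lemma}
\begin{proof}
Apply the $(R,i,\theta)$-attack. By Lemma~\ref{lem:noise},
\[H(\tY_R\mid M)\ge\nu|R|+cH(Y'_R\mid M).\]
For $j\notin R$, let the past of $j$ consist of $M$, $\tY_R$ and the earlier symbols of $\tY$. Let $s_j$ be the probability that $j\in J$ given its past. Given the past and $j\notin J$, each value of $\tY_j$ has probability at most $1/b$. Given the past alone, $\tY_j$ thus has collision probability at most $1/b+s_j^2$, and hence entropy at least $\nu-2bs_j^2$. The chain rule and~\eqref{eq:info} give
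\begin{equation}\label{eq:squares}
cH(Y'_R\mid M)\le\varepsilon n+2b\sum\nolimits_{j\notin R}\E[s_j^2].
\end{equation}

The binary divergence satisfies $D(s\|\theta)\ge s\log\frac{s}{e\theta}$. Treating $s\le\sqrt\theta$ and $s>\sqrt\theta$ separately, we get
\[s^2\le s\sqrt\theta+\frac{D(s\|\theta)}{\log(1/(e\sqrt\theta))}.\]
Now $\E[s_j]=\theta$, and $\E[D(s_j\|\theta)]$ is at most the $j$-th term of~\eqref{eq:hidden}. So~\eqref{eq:squares} yields $H(Y'_R\mid M)\le\theta\eta(\theta)n+o(n)$ for fixed $\theta$, where $\eta(\theta)\to0$ as $\theta\to0$. Conditioning also on $J$ and recalling the law of $a'$, we obtain
\begin{equation}\label{eq:sparse}
\E_J\,H(Y_R\mid a\setminus a^i_J)\le\theta\eta(\theta)n+o(n).
\end{equation}

Take $\theta=1/L$, and assign each round outside $R$ at random to one of the sets $J_1,\dots,J_L$. Let $\xi$ range over the $kL$ parts $a^i_{J_l}$. Since $Y_R$ is a function of $a$,
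\[H(Y_R\mid a\setminus\xi)=H(\xi\mid a\setminus\xi)-H(\xi\mid a\setminus\xi,Y_R).\]
By~\eqref{eq:tight}, the first term is at least the length of $\xi$ minus $\varepsilon n$. These lengths add up to at least $H(a\mid a_R)$. By the chain rule, the second terms add up to at most $H(a\mid a_R,Y_R)$. Hence
\[H(Y_R\mid a_R)\le\sum\nolimits_\xi H(Y_R\mid a\setminus\xi)+kL\varepsilon n.\]
By~\eqref{eq:sparse}, the right side has mean at most $k\eta(1/L)n+o(n)$. Since $L$ is arbitrarily large, the lemma follows.
\end{proof}

Let $Z=Z(a)$ list the blocks sent into the wires of all tests.

\begin{theorem}\label{thm:rigid}
Every tight sequence has a tight sequence of subcodes with the following property. For each of these subcodes there are maps $g_1,\dots,g_n$ on $\mA^k$ such that $Z_j=g_j(a_j)$ for all codewords and all rounds $j$.
\end{theorem}
\begin{proof}
We condition on a few rounds, as in the wringing method~\cite{wring}. By Lemma~\ref{lem:local}, there is $\delta\to0$ with $\delta\ge1/n$ and $H(Z_R\mid a_R)\le\delta n$ for all $R$. Thus
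\[\sum\nolimits_{j\in R}H(Z_j\mid a_R,Z_{R\setminus\{j\}})\le\delta n.\]
Average over the sets $R$ of size $\lceil\sqrt\delta n\rceil$. We find a set $R_0$ of $o(n)$ rounds such that $F_0=(a_{R_0},Z_{R_0})$ satisfies $\sum_jH(Z_j\mid a_j,F_0)\le\sqrt\delta n$.

Guess each $Z_j$ by its most likely value given $(a_j,F_0)$. The expected number of wrong guesses is $o(n)$. So the difference $F_1$ between $Z$ and the guess has entropy $o(n)$. Once $F=(F_0,F_1)$ is fixed, each $Z_j$ is a function of $a_j$.

The variable $F$ is a function of $M$ with $H(F)=o(n)$. The quantities $\log|C|-H(M\mid F=f)$ and $kn-H(a\mid F=f)$ are nonnegative and have mean $o(n)$. Choose a value $f$ for which both are $o(n)$, and keep the codewords with $F=f$.
\end{proof}

\begin{proposition}\label{prop:solution}
If a tight sequence exists, then $\mG$ has a solution of order $q$.
\end{proposition}
\begin{proof}
Pass to the subcodes of Theorem~\ref{thm:rigid}, and let $U$ be uniform on $\mA^k$. By~\eqref{eq:tight} and Pinsker's inequality, the total variation distances between the $a_j$ and $U$ have sum $o(n)$. We prove that each of three properties holds in all but $o(n)$ rounds. We use throughout that there are only finitely many possible maps $g_j$.

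\textit{Balance.} Fix a test, and write $Y_j=y_j(a_j)$. Add $N_j$ to its wires in every round. Then~\eqref{eq:info} gives $H(\tY)\ge2n-o(n)$. Hence $y_j(U)+N_j$ is exactly uniform in all but $o(n)$ rounds. The Fourier transform of the indicator of $\mB$ takes only the values $2q-1$, $q-1$ and $-1$. It never vanishes, so $y_j(U)$ is uniform in those rounds.

\textit{Separation.} Let $J_0$ be the set of rounds in which some change of the $i$-th coordinate changes both components of $y_j$. Apply the $(\emptyset,i,\theta)$-attack. For each $J$, the pair $(a,a')$ consists of $kn+|J|$ free symbols and has entropy at least $kn+|J|-2\varepsilon n$. So the tuples $(a_j,a'^{\,i}_j)$ with $j\in J$ have total distance $o(n)$ from the uniform law on $\mA^{k+1}$.

Since $a'$ comes from a codeword, $Y'_j=y_j(a'_j)$. The expected number of rounds with $\tY_j-Y_j\notin\mB$ is therefore at least $\theta|J_0|q^{-k-1}-o(n)$. This event is visible from $(M,\tY)$ and implies $j\in J$, so it raises the probability of $j\in J$ from $\theta$ to $1$. By~\eqref{eq:hidden},
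\[\theta|J_0|q^{-k-1}\log(1/\theta)\le\nu\theta n+o(n).\]
As $\theta$ is arbitrarily small, $|J_0|=o(n)$.

\textit{Dependence.} Let $\phi(a)=(\phi_j(a_j))_j$ be any round-by-round function. We have $H(\phi(a))\le\sum_jH(\phi_j(a_j))$ and $H(a\mid\phi(a))\le\sum_jH(a_j\mid\phi_j(a_j))$. The left sides add up to at least $kn-o(n)$, and the right sides to at most $kn$. Hence
\begin{equation}\label{eq:additive}
H(\phi(a))=\sum\nolimits_jH(\phi_j(U))+o(n).
\end{equation}
By balance, each wire has entropy $n-o(n)$. A wire leaving $V_v$ is a function of the single block $X_v$ entering $V_v$. So $X_v$ has entropy $o(n)$ given that wire.

It follows that a wire leaving $V_v$ has entropy $o(n)$ given any other wire leaving $V_v$. The same holds given one wire of each parent of $v$, or given $a^v$ if $v$ is an input. By~\eqref{eq:additive}, each of these dependences holds exactly for the maps $g_j$ in all but $o(n)$ rounds.

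For large $n$, take a round with all three properties. The wires leaving $V_v$ define the same map $x_v$ up to permutations of $\mA$, and for an input this map is the corresponding coordinate. These maps form a solution.
\end{proof}

\subsection{The Networks $\mN(\mG)$ and $\mN_h(\mG)$}

It remains to obtain the second condition in~\eqref{eq:tight} from the first.

\begin{theorem}\label{thm:iff}
Let $\mG$ be a test circuit.
\begin{enumerate}
\item For every $q\ge2$, we have $\Cm(\mN(\mG),q)=K-\nu$ if and only if $\mG$ has a solution of order $q$.
\item For every $Q$ there is $h$ such that the same equivalence holds for $\mN_h(\mG)$ and all $2\le q\le Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:ach} gives one direction in both parts.

1) Take codes with $\log|C|\ge(K-\nu-\varepsilon)n$, where $n\to\infty$ and $\varepsilon\to0$. Let $w^i$ be the block on $S\to A_i$, so that $a^i$ is a function of $w^i$. Consider two codewords that agree in $a^i$ and in all $w^l$ with $l\ne i$. The first adversary can make the two edges $A_i\to D$ deliver the same blocks for both, by altering one edge for one codeword and the other edge for the other.

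The two codewords must then be told apart by the four blocks on the wires and observer edges of the entrance. These blocks do not depend on the first adversary, and the second can give them at least $b^n$ values for each codeword. So at most $q^{(4-\nu)n}$ codewords agree in this way, and
\[H\big(a^i,(w^l)_{l\ne i}\big)\ge(k-\varepsilon)n.\]
This implies $H(w^1,\dots,w^k)\ge(k-\varepsilon)n$ and $H(w^i\mid a^i)\le\varepsilon n$. Hence $H(a)\ge kn-(k+1)\varepsilon n$. The sequence is tight, and Proposition~\ref{prop:solution} applies.

2) Fix $q$, and suppose that $\mN_h(\mG)$ attains $K-\nu$ for infinitely many $h$. For each of them, take a code with $n\ge h$ and rate at least $K-\nu-1/h$. Without an attack, $M$ is determined by the $hk$ input blocks and the $r_h$ blocks sent by $O_0$. So the input blocks have joint entropy at least $(hk-r_h-1)n$. Some copy of $\mG$ then satisfies
\[H(a)\ge\big(k-(r_h+1)/h\big)n.\]
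Since $r_h/h\to0$, these codes form a tight sequence, and $\mG$ has a solution of order $q$. Thus, for each $q\le Q$ without a solution, only finitely many $h$ attain the bound. Choose $h$ larger than all of them.
\end{proof}

For instance, Example~\ref{ex:euler} gives a network with two adversaries and seven terminals. Its mobile capacity is $7-\log_q(2q-1)$ for all $q\notin\{2,6\}$, and is strictly smaller than this for $q\in\{2,6\}$.

\section{The Attaining Alphabets}\label{sec:spectra}

In this section we determine which sets occur as the orders of solutions of a test circuit. The \textbf{spectrum} of a first-order sentence is the set of sizes of its finite models. We only consider sizes $q\ge2$. Jones and Selman~\cite{js} proved that spectra are exactly the sets recognizable nondeterministically in time polynomial in $q$.

The alphabet sizes over which an error-free network is solvable are closed under products, so dependence constraints alone cannot give all spectra. Separation supplies what is missing.

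We start with a version of the classical group configuration; compare~\cite{matus,li}.

\begin{lemma}\label{lem:group}
Let $k\ge3$. For nonempty $I\subseteq\{1,\dots,k\}$ let $s_I:\mA^k\to\mA$, where $s_{\{i\}}$ is the $i$-th coordinate. Suppose that, for disjoint nonempty $I,I'$, each of $s_I,s_{I'},s_{I\cup I'}$ is a function of the other two. Then, after composing each $s_I$ with a permutation of $\mA$, there is an abelian group structure on $\mA$ with $s_I=\sum_{i\in I}s_{\{i\}}$.
\end{lemma}
\begin{proof}
By induction, $s_I$ depends only on the coordinates in $I$ and is bijective in each of them. Let $s=s_{\{1,\dots,k\}}$, fix a base point, and call its image $0$. Relabel each value of $s_I$ by the value that $s$ takes when the coordinates outside $I$ are those of the base point. This also relabels the coordinates. A vector with entry $x$ in one position and zeros elsewhere now has $s=x$.

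The map $s$ depends on the coordinates in $I$ only through $s_I$. So $s$ is unchanged if we put the value of $s_I$ in one position of $I$ and zeros in the others. In particular, an entry can be moved to any position that holds $0$. Since $k\ge3$, the value $x+y:=s(x,y,0,\dots,0)$ does not depend on which two positions hold $x$ and $y$. Merging entries shows that this commutative operation is associative and that $s_I$ is the stated sum. It has identity $0$ and is cancellative, so it defines a group.
\end{proof}

\subsection{Functional Systems}

\begin{definition}
A \textbf{functional system} has arguments $y_1,\dots,y_m$ and finitely many function symbols, among them the arguments. A \textbf{solution of order $q$} is an abelian group $\mA$ of order $q$ with a map $\mA^m\to\mA$ for each symbol, subject to a finite list of constraints of the following types.
\begin{enumerate}[label=F.\arabic*]
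\item\label{F1} $F\leftarrow G_1,\dots,G_r$: the map $F$ is a function of $G_1,\dots,G_r$.
\item\label{F2} A sum of distinct symbols is constant.
\item\label{F3} $F\perp G$, for distinct symbols $F,G$.
\item\label{F4} $[\ell;G_1,\dots,G_r]$: for some $\lambda\in\mA$, all $G_i$ are constant on $\{\ell=\lambda\}$. Here $\ell=y_j-f$, where $f$ is constrained not to depend on $y_j$.
\end{enumerate}
\end{definition}

No constraint is affected by adding constants to the maps. Using~\ref{F2} to name negatives and sums, we may therefore treat integer combinations as symbols and impose linear equations up to an additive constant.

\begin{lemma}\label{lem:logic}
From a first-order sentence one can construct a functional system that has a solution of order $q\ge2$ exactly when the sentence has a model of size $q$.
\end{lemma}
\begin{proof}
Replace each relation by the equality of two new functions, and Skolemize. Give each occurrence of a function symbol its own copy of that symbol, with fresh variables for its arguments and its value. Guard the formula by the equalities that define these variables. Add clauses saying that two copies of a symbol take equal values on equal arguments. This preserves the spectrum and gives a sentence $\forall y_1\cdots\forall y_m\,\psi$. Here $\psi$ is a Boolean combination of atoms $y_j=y_i$ with $i<j$ and atoms $y_j=f(y_I)$ with $j\notin I$, and each $f$ belongs to only one atom. We count all equalities $y_j=y_i$ with $i<j$ as atoms.

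The system has arguments $y=(y_1,\dots,y_m)$, $x$ and $u$, and constraints $f\leftarrow y_I$. For functions $F,G$ of $(y,x)$, we write $F\,\#\,G$ for the constraints
\[\big[\,u-\textstyle\sum_iy_i;\ F'-F,\ G'-G\,\big],\qquad F'\perp G',\]
where $F',G'$ are new symbols. They imply that, for every $y$, one of $F(y,\cdot)$ and $G(y,\cdot)$ is constant. Conversely, they can be satisfied if, for every $y$, one of the two is identically zero. Indeed, let $F',G'$ equal $F,G$ where $u=\sum_iy_i$, and $0$ elsewhere. They are separated because changing $u$ or one $y_i$ leaves that set.

For an atom $\alpha$, let $\delta_\alpha$ be the difference of its two sides. Introduce functions $P^+_\alpha,P^-_\alpha,E_\alpha\leftarrow\delta_\alpha,x$ with
\begin{gather*}
P^+_\alpha+P^-_\alpha=x,\qquad[\delta_\alpha;P^-_\alpha],\\
[x;E_\alpha],\qquad[x;E_\alpha-\delta_\alpha],\qquad P^+_\alpha\,\#\,E_\alpha.
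\end{gather*}
Let $\tau$ range over the truth assignments to the atoms that satisfy $\psi$ and make equality an equivalence relation. Introduce $F_\tau\leftarrow y,x$ with $\sum_\tau F_\tau=x$. Require $F_\tau\,\#\,P^-_\alpha$ if $\alpha$ is true in $\tau$, and $F_\tau\,\#\,P^+_\alpha$ otherwise.

A model on $\Z_q$ gives a solution. Take $P^+_\alpha=x\one[\delta_\alpha=0]$, $P^-_\alpha=x\one[\delta_\alpha\ne0]$ and $E_\alpha=\delta_\alpha\one[x=1]$. Let $F_\tau$ equal $x$ where $y$ has truth assignment $\tau$, and $0$ elsewhere.

Conversely, take a solution. Call a value $\delta$ of $\delta_\alpha$ \textit{accepted} if $P^-_\alpha(\delta,\cdot)$ is constant. At least one value is accepted. At such a value, $P^+_\alpha(\delta,\cdot)$ is not constant, so $E_\alpha(\delta,\cdot)$ is. But there are $\lambda,\lambda',\gamma$ with $E_\alpha(\delta,\lambda')-E_\alpha(\delta,\lambda)=\delta+\gamma$ for all $\delta$. Hence exactly one value is accepted.

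For every $y$, some $F_\tau(y,\cdot)$ is not constant. The atoms accepted at $y$ are then exactly those that are true in $\tau$. Translate $y_2,\dots,y_m$ so that the accepted value of each $y_j-y_1$ is $0$. Transitivity at $y=0$ shows that the same holds for each $y_j-y_i$. Finally, absorb the accepted value of each remaining atom into its function $f$. This gives a model on $\mA$.
\end{proof}

We next remove~\ref{F4}. We use a switch that feeds two different arguments to one function, an idea related to~\cite{lifixed}. To force the switch to take both positions, we use the conflict between the Fano and non-Fano configurations~\cite{matus,dfz06}.

\begin{lemma}\label{lem:switch}
From a functional system one can construct another that uses only~\ref{F1}--\ref{F3} and has solutions of the same orders $q\ge2$.
\end{lemma}
\begin{proof}
Put $d=30$, and call the elements of $\{0,1\}^d$ \textit{cells}. A Hamming ball of radius two contains $\kappa=466$ cells, and $d\kappa(2/3)^d<1/8$.

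Take $d$ copies of the system on disjoint groups of arguments, without the constraints~\ref{F4}. The functions of each copy are constrained to depend only on its own arguments. Let $\omega_l$ be the sum of the arguments of copy $l$, and let $\omega=(\omega_1,\dots,\omega_d)$. Give each cell $d+1$ functions of $\omega$, called its \textit{flags}. We add two families of constraints.

(i) For each set $B$ of $d\kappa$ cells, introduce functions $z_1,\dots,z_d$ of $\omega$ that determine $\omega$. For nonempty $I\subseteq\{1,2,3\}$, introduce functions $s_I,t_I$ of $\omega$, with $s_{\{i\}}=t_{\{i\}}=z_i$. Impose on each of the two families the dependences of Lemma~\ref{lem:group}, and also
\[s_{23}\leftarrow s_{12},s_{13},\qquad z_1\leftarrow t_{12},t_{13},t_{23}.\]
Weaken all these dependences among the $s_I$ and the $t_I$ by appending, on the right, the flags of all cells outside $B$.

(ii) Let $[\ell;G_1,\dots,G_r]$ be a removed constraint of some copy, with $\ell=y_j-f$. Let $y'$ be the arguments of that copy other than $y_j$. For each ordered pair of cells $\sigma,\sigma'$ at distance at least $3$, introduce a function $w$ and functions $\Gamma_i\leftarrow w,y'$. Require $w-\ell$ and all $\Gamma_i-G_i$ to be separated from every flag of $\sigma$. Require $w$ and all $\Gamma_i$ to be separated from every flag of $\sigma'$.

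Suppose the original system has a solution, and use it in every copy. Split $\mA$ into two parts of size at most $2q/3$. This assigns a cell to each $\omega$. Let the flags of $\sigma$ be a nonzero constant and $\omega_1,\dots,\omega_d$ when $\omega$ lies in $\sigma$, and let them be $0$ otherwise.

For (i), the set $\Omega$ of those $\omega$ with cell in $B$ has density below $1/8$. Fix $\mA_0\subseteq\mA$ of size $\lceil q/2\rceil$, and let $z$ be a permutation of $\mA^d$ that maps $\Omega$ into $\mA_0^3\times\mA^{d-3}$. The interval $[\lceil q/2\rceil,q]$ contains a power of two and an odd number. So $\mA_0$ lies in a subset of $\mA$ that carries an elementary abelian $2$-group, and in one that carries a cyclic group of odd order. On $\Omega$, let $s_I$ and $t_I$ be the sums of the $z_i$, $i\in I$, in these two groups. The dependences hold on $\Omega$. The appended flags tell whether $\omega\in\Omega$, and they determine $\omega$ if it is not.

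For (ii), let $\lambda$ witness the removed constraint. Put $w=\ell$ if the cell of $\omega$ is within distance one of $\sigma$, and $w=\lambda$ otherwise. Let $\Gamma_i$ be the value of $G_i$ at the point with the given $y'$ and with $\ell=w$. If changing one argument changes a flag of $\sigma$, then both points have cells within distance one of $\sigma$. There $w-\ell$ and $\Gamma_i-G_i$ vanish. Similarly, $w$ and $\Gamma_i$ are constant within distance one of $\sigma'$. So the new system has a solution.

Conversely, take a solution of the new system. Suppose that all flags outside some $B$ are constant. Since $z$ is a permutation of $\mA^d$, Lemma~\ref{lem:group} applies to both families in (i) and gives two groups of order $q$. Compare the points $(x,-x,-x)$ and $(0,0,0)$. In the first group we get $2x=0$ for all $x$. In the second, $2x=0$ implies $x=0$. Then $q$ is both even and odd, which is impossible.

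Hence more than $d\kappa$ cells have a nonconstant flag. Each such flag depends on some $\omega_l$. For some $l$, more than $\kappa$ cells therefore have a flag that depends on $\omega_l$. Two of them, $\sigma$ and $\sigma'$, are at distance at least $3$.

Fix the arguments outside copy $l$ so that a flag of $\sigma$ is a nonconstant function of $\omega_l$. This flag is then nonconstant on every line of copy $l$. For each removed constraint of that copy, separation makes $w-\ell$ and $\Gamma_i-G_i$ constant. Thus
\[\Gamma_i(\ell+\alpha,y')=G_i+\gamma_i\]
for some constants $\alpha,\gamma_i$. Doing the same for $\sigma'$ gives $\alpha'$ such that each $\Gamma_i(\alpha',y')$ is constant in $y'$. So all $G_i$ are constant on $\{\ell=\alpha'-\alpha\}$, and copy $l$ solves the original system.
\end{proof}

\subsection{From Functional Systems to Networks}

\begin{lemma}\label{lem:circuit}
From a functional system that uses only~\ref{F1}--\ref{F3} one can construct a test circuit that has solutions of the same orders $q\ge2$.
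\end{lemma}
\begin{proof}
We identify vertices with their maps. The \textit{main inputs} are the arguments $y$, an input $p_F$ for each symbol $F$, and one further input $p_0$. The \textit{main vertices} are these inputs and some vertices whose parents are all the main inputs. One additional input has no children and is tested against every other vertex. This makes every vertex balanced.

We first show how to impose a dependence $v\leftarrow v_1,\dots,v_r$ among main vertices, adapting a gadget of~\cite{dz}. Add an input $p$ and three vertices: $g$ with parents $v,p$; then $v'$ with parents $g,p$; and $p'$ with parents $g,v_1,\dots,v_r$. Test $v'$ against $p$, and test $p'$ against every main input. If the dependence holds, take $g=v+p$, $v'=v$ and $p'=p$.

Conversely, the tests make $v'$ a bijective function of $v$ and $p'$ a bijective function of $p$. So $g(v,p)$ is a Latin square. Take two values of the main inputs with the same $v_1,\dots,v_r$. For each, choose $p$ so that $g$ takes a fixed value. The two choices give the same $p'$, hence the same $p$, hence the same $v$.

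Now take main vertices $s_I$ indexed by the nonempty sets of main inputs, and impose the dependences of Lemma~\ref{lem:group}. After relabeling, $\mA$ is an abelian group and $s_I$ is the sum of the inputs in $I$.

Each symbol $F$ is represented by a main vertex $m_F=p_F+F(y)$. For an argument, this vertex is one of the $s_I$. For any other symbol, add main vertices $m_F,m'_F$ with
\begin{gather*}
m_F\leftarrow y,p_F,\qquad p_F\leftarrow y,m_F,\\
m'_F\leftarrow m_F,p_0,\qquad m_F\leftarrow m'_F,p_0,\\
m'_F\leftarrow y,\ p_F+p_0.
\end{gather*}
These hold for $m_F=p_F+F(y)$ and $m'_F=m_F+p_0$. Conversely, relabel $m_F$ and $m'_F$ so that they equal $p_F$ and $p_F+p_0$ at $y=0$. Then $m'_F=m_F+p_0$ everywhere. The last dependence now gives $m_F=p_F+F(y)$ for some map $F$.

Encode $F\leftarrow G_1,\dots,G_r$ by
\[m_F\leftarrow p_F,m_{G_1},p_{G_1},\dots,m_{G_r},p_{G_r}.\]
Encode the constancy of $F_1+\dots+F_r$ by
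\[p_{F_1}+\dots+p_{F_r}\leftarrow m_{F_1},\dots,m_{F_r}.\]
Each constraint clearly implies its encoding. For the converse, set the inputs $p_F,p_{G_i}$ to $0$ in the first case, and choose the $p_{F_i}$ so that all $m_{F_i}$ vanish in the second. Finally, encode $F\perp G$ by the test $\{m_F,m_G\}$. This pair is always balanced, and it is separated exactly when $F\perp G$.

The required disjoint paths exist. Two main vertices can be reached from different main inputs, $v'$ can be reached through $v$ and $g$, and $p'$ can be reached from $p$ through $g$.
\end{proof}

Conversely, a solution of a fixed circuit can be guessed and checked in time polynomial in $q$. The sets of orders of solutions of test circuits are therefore exactly the spectra. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be the spectrum of a first-order sentence.
\begin{enumerate}
\item From the sentence one can construct an integer $K$ and a single-source multicast network $\mN$ with two adversaries of power one such that, for all $q\ge2$,
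\begin{align*}
\Cs(\mN,q)&=K-1,\\
\Cm(\mN,q)&\le K-\log_q(2q-1),
\end{align*}
with equality in the second line if and only if $q\in\Sigma$.
\item For every $Q$ there are an integer $K$ and a single-source multicast network with one adversary of power one for which the same holds for all $2\le q\le Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:logic}, \ref{lem:switch} and~\ref{lem:circuit} give a test circuit whose solutions have exactly the orders $q\ge2$ in $\Sigma$. Apply Propositions~\ref{prop:static} and~\ref{prop:ach} and Theorem~\ref{thm:iff}.
\end{proof}

\begin{corollary}
Consider the two-adversary networks $\mN(\mG)$ in Scenario~\ref{A2}.
\begin{enumerate}
\item One of them attains~\eqref{eq:bound} exactly when $q$ is prime. Another attains it exactly when a projective plane of order $q$ exists.
\item For one of them, deciding from the binary expansion of $q$ whether~\eqref{eq:bound} is attained is NEXP-complete.
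\item No algorithm decides whether a given one attains~\eqref{eq:bound} over some alphabet.
\end{enumerate}
\end{corollary}
\begin{proof}
The two sets in 1) are spectra by~\cite{js}, and so is a suitably padded NEXP-complete set. Part 3) follows from the undecidability of finite satisfiability~\cite{trakh}.
\end{proof}

\section{Open Questions and Future Work}\label{sec:future}

We have shown that, against mobile adversaries, unlimited coding across rounds can leave a one-shot combinatorial problem intact inside the capacity. Three questions remain open. First, our statement for all alphabets uses a second adversary, and we do not know whether one adversary suffices. Second, our networks have a terminal for each test, and it would be interesting to obtain the same result with a single terminal. Third, we have not bounded from below the distance to~\eqref{eq:bound} when $q\notin\Sigma$. For a fixed network this distance is $O(1/\ln q)$, by the scheme of Proposition~\ref{prop:static} with $n=1$. We do not know whether it can have that order.

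\begin{thebibliography}{99}
\bibitem{acly} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \textit{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{yeungcai} R. W. Yeung and N. Cai, ``Network error correction, I: Basic concepts and upper bounds,'' \textit{Commun. Inf. Syst.}, vol. 6, 2006.
\bibitem{rk} A. Ravagnani and F. R. Kschischang, ``Adversarial network coding,'' \textit{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{curious} A. Beemer and A. Ravagnani, ``The curious case of the Diamond Network,'' arXiv:2107.02144.
\bibitem{bkr} A. Beemer, A. B. K{\i}l{\i}\c{c}, and A. Ravagnani, ``Network decoding,'' \textit{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{kurz} S. Kurz, ``Capacity of an infinite family of networks related to the diamond network for fixed alphabet sizes,'' arXiv:2212.00060.
\bibitem{hkkr} C. Hojny, A. B. K{\i}l{\i}\c{c}, S. Kurz, and A. Ravagnani, ``Capacity of non-separable networks with restricted adversaries,'' arXiv:2603.08246.
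\bibitem{cmrs} G. Cotardo, G. L. Matthews, A. Ravagnani, and J. Shapiro, ``Multishot adversarial network decoding,'' arXiv:2307.08839.
\bibitem{cmrs2} G. Cotardo, G. L. Matthews, A. Ravagnani, and J. Shapiro, ``Multishot capacity of networks with restricted adversaries,'' arXiv:2506.03361.
\bibitem{dfz04} R. Dougherty, C. Freiling, and K. Zeger, ``Linearity and solvability in multicast networks,'' \textit{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{dfz06} R. Dougherty, C. Freiling, and K. Zeger, ``Unachievability of network coding capacity,'' \textit{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{cannons} J. Cannons, R. Dougherty, C. Freiling, and K. Zeger, ``Network routing capacity,'' \textit{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{hhlk} W. Huang, T. Ho, M. Langberg, and J. Kliewer, ``Single-source/sink network error correction is as hard as multiple-unicast,'' arXiv:1410.1905.
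\bibitem{li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \textit{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{hlk} W. Huang, M. Langberg, and J. Kliewer, ``Connecting multiple-unicast and network error correction: Reduction and unachievability,'' arXiv:1504.04930.
\bibitem{kim} S. Kim, T. Ho, M. Effros, and A. S. Avestimehr, ``Network error correction with unequal link capacities,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{matus} F. Mat\'u\v{s}, ``Matroid representations by partitions,'' \textit{Discrete Math.}, vol. 203, 1999.
\bibitem{dz} R. Dougherty and K. Zeger, ``Nonreversibility and equivalent constructions of multiple-unicast networks,'' \textit{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{lifixed} C. T. Li, ``The undecidability of network coding with some fixed-size messages and edges,'' arXiv:2109.08991.
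\bibitem{bsp} R. C. Bose, S. S. Shrikhande, and E. T. Parker, ``Further results on the construction of mutually orthogonal Latin squares and the falsity of Euler's conjecture,'' \textit{Canad. J. Math.}, vol. 12, 1960.
\bibitem{wz} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications, I,'' \textit{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{wring} R. Ahlswede, ``An elementary proof of the strong converse theorem for the multiple-access channel,'' \textit{J. Combin. Inform. System Sci.}, vol. 7, 1982.
\bibitem{js} N. D. Jones and A. L. Selman, ``Turing machines and the spectra of first-order formulas,'' \textit{J. Symbolic Logic}, vol. 39, 1974.
\bibitem{trakh} B. A. Trakhtenbrot, ``The impossibility of an algorithm for the decision problem on finite classes,'' \textit{Dokl. Akad. Nauk SSSR}, vol. 70, 1950.
\end{thebibliography}

\end{document}
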